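\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\allowdisplaybreaks

\title{On densities of asymmetric and symmetric multivariate $\alpha$-stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We approximate the density of every nondegenerate $\alpha$-stable distribution on $\R^d$, almost everywhere and with arbitrarily small \emph{relative} error, by an explicit finite-dimensional integral of a nonnegative function. The error and the dimension of the integral are bounded uniformly in $\alpha\in(0,2)$, in the spectral measure and in the point. The same holds for all infinitely divisible laws whose L\'evy measure is completely monotone along rays and infinite off every hyperplane through the origin. For symmetric stable laws we find much simpler expressions, exact up to constants depending only on $d$. In particular, for $\alpha\in[1,2)$ a symmetric stable density behaves like that of a Gaussian vector perturbed by at most $d$ Pareto jumps.
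\end{abstract}

\section{Introduction}

A random vector $X$ in $\R^d$ is $\alpha$-stable, $\alpha\in(0,2)$, when it is infinitely divisible, has no Gaussian part, and its L\'evy measure has the form
\begin{equation}\label{polar}
\nu(B)=\int_{S^{d-1}}\int_0^\infty \1_B(r\xi)\frac{dr}{r^{1+\alpha}}\,\sigma(d\xi).
\end{equation}
The finite measure $\sigma$ is the spectral measure; see \cite{ST} for the general theory. We call $X$ nondegenerate if $\sigma$ is not carried by a proper linear subspace. Then $X$ has a smooth density $p$. Fourier inversion gives $p$ as an oscillatory integral, which says little about its size where it is small.

For a fixed rotationally invariant law, $p(x)$ is comparable to $(1+|x|)^{-d-\alpha}$ \cite{BG}. For other spectral measures the decay depends on the direction, as Pruitt and Taylor \cite{PT} observed. Hiraba \cite{Hi}, Watanabe \cite{Wa}, and Bogdan and Sztonyk \cite{BS} obtained estimates in terms of the atoms or the local dimension of $\sigma$, with constants depending on the law. If $\sigma$ lives on a hemisphere, polynomial decay in some directions can coexist with faster than exponential decay in others. The present state of the isotropic theory is surveyed in \cite{BGR}.

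Less is known about uniformity in the parameters. Bednorz, \L ochowski and Martynek \cite{BLM} bounded the tails of symmetric and totally asymmetric stable laws on the line with universal constants. They found the order of the level at which, for $\alpha$ near $2$, Gaussian decay gives way to Pareto decay. Their upper and lower bounds have different constants in the exponent. Asymptotics of the symmetric density on the line as $\alpha\to2$ are in \cite{NS}, and uniform upper bounds in the isotropic case are in \cite{LRW}. For the corresponding transition for random walks see \cite{BBY}.

In this article we ask the question of \cite{BLM} for all nondegenerate stable laws on $\R^d$. We treat densities, hence probabilities of arbitrary sets, and we allow no loss in the exponent. The main result is Theorem \ref{main}. For every small $\eps$ it gives a function $F_\eps$ such that
\[
|F_\eps(x)-p(x)|\le C\eps\,p(x)\qquad\text{for almost every }x,
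\]
where $C$ depends only on $d$. The function $F_\eps$ is an integral of a nonnegative expression over an exponential tilt, an ellipsoid, and at most $2d\,\eps^{-4d-26}$ large jumps. The remaining jumps enter only through three truncated moments. The theorem needs only that the L\'evy measure be completely monotone along rays and infinite off every hyperplane through the origin. It therefore also covers the nondegenerate tempered stable laws of \cite{Ro}.

Theorem \ref{main} joins two classical approximations. One is the saddlepoint method \cite{Da,Je}, which requires exponential moments. The other is the replacement of small jumps by a Gaussian vector \cite{AR,CR}, which controls absolute errors only. The point is that, when the tilt and the meaning of ``small'' are chosen consistently with each other, the combination has small relative error over the whole class and the whole space. To our knowledge, no such statement has been published even for stable laws.

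The function $F_\eps$ is not elementary, and we have no short formula in the asymmetric case. For nondegenerate symmetric stable laws we do, up to constants depending only on $d$. Theorem \ref{small} treats $\alpha\in(0,1]$. For $\alpha\in[1,2)$, Theorem \ref{large} states that after a linear change of variables
\[
p\asymp\varphi+\varphi*\nu_1+\dots+\varphi*\nu_1^{*d},
\]
where $\varphi$ is the standard Gaussian density and $\nu_1$ is the restriction of $\nu$ to $\{|y|>1\}$. No regularity of $\sigma$ is assumed anywhere. Unlike \cite{BLM}, we do not compute the constants.

\section{Methods}

As in \cite{BLM}, we condition a series representation on its largest terms and truncate the L\'evy measure. Here the truncation has to depend on the tilt.

Throughout, $c,C>0$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $d$. Symmetric matrices are ordered as quadratic forms, and $\|\cdot\|$ is the Hilbert--Schmidt norm. For positive definite $S$ we put $|y|_S=(y\cdot S^{-1}y)^{1/2}$. We write $\Gamma_M$ for a centred Gaussian vector with covariance $M$, independent of everything else, and $\varphi_M$ for its density when $M$ is invertible. The Mecke formula and other basic facts on Poisson processes can be found in \cite{LP}. We also use two standard results.

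\begin{lem}[{\cite[Theorem 5.14]{LV}}]\label{lc}
A log-concave density $g$ on $\R^d$ with mean $0$ and covariance $I$ satisfies $g\le C$, $g(0)\ge c$, and $|g(y)-g(0)|\le C|y|$ for $|y|\le1/9$.
\end{lem}

\begin{lem}[Lindeberg's inequality]\label{lind}
Let $U$ have covariance $M'$. Suppose that $U$ is a sum of independent centred vectors whose third absolute moments add up to $\beta$, or the compensated sum of the points of a Poisson process with intensity $\pi$, and then $\beta=\int|u|^3\pi(du)$. If the derivatives of $g$ of orders $1,2,3$ are bounded by $K$, then for all $b\in\R^d$ and $M\ge0$
\[
|\E g(b+U)-\E g(\Gamma_M)|\le CK\bigl(|b|+\|M'-M\|+\beta\bigr).
\]
\end{lem}

In this section and the next, $X$ is infinitely divisible with Gaussian covariance $G\ge0$, arbitrary drift, and L\'evy measure $\nu$ satisfying the following assumption.

\medskip
\noindent\textbf{(H)} \emph{The complement of every hyperplane through the origin has infinite $\nu$-measure, and for some measure $\Pi$ on $\R^d\setminus\{0\}$}
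\[
\nu(B)=\int\int_0^\infty\1_B(tv)e^{-t}\,dt\,\Pi(dv).
\]

By Bernstein's theorem, the second condition says that the radial components of $\nu$ have completely monotone densities. This is the Goldie--Steutel--Bondesson class of \cite{BMS}. Every nondegenerate stable law satisfies (H), with $\Pi=\nu/\Gamma(1+\alpha)$.

We have $\int\min(1,|v|^2)\Pi(dv)<\infty$. Let $\omega$ be a Poisson process with intensity $\Pi$, and let $E_v$, $v\in\omega$, be independent standard exponential variables. Comparing characteristic functions, we see that for a suitable $\gamma\in\R^d$ we may take
\begin{equation}\label{series}
X=b_\omega+\Gamma_G+\sum_{v\in\omega}(E_v-1)v,\qquad
b_\omega=\gamma+\int_{|v|>1}v\,d\omega+\int_{|v|\le1}v\,d(\omega-\Pi).
\end{equation}
The points of $\omega$ span $\R^d$ almost surely. Indeed, split $\omega$ into $d$ independent processes with intensity $\Pi/d$, and pick from each a point outside the span of those picked before.

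Given $\omega$, the vector $X$ therefore has a log-concave density $p_\omega$, which we set to zero off the interior of its support. We use the version $p=\E p_\omega$ of the density of $X$. The function $\kappa_\omega(\lambda)=\log\E[e^{\lambda\cdot X}\mid\omega]$ is finite exactly on the open set
\[
D_\omega=\{\lambda:\lambda\cdot v<1\text{ for all }v\in\omega\}.
\]
Put $v^\lambda=v/(1-\lambda\cdot v)$ and
\[
m_\omega(\lambda)=\nabla\kappa_\omega(\lambda),\qquad
H_\omega(\lambda)=\nabla^2\kappa_\omega(\lambda)=G+\sum_{v\in\omega}v^\lambda\otimes v^\lambda .
\]
The tilted density $e^{\lambda\cdot x-\kappa_\omega(\lambda)}p_\omega(x)$ is the density of
\begin{equation}\label{tilted}
m_\omega(\lambda)+\Gamma_G+\sum_{v\in\omega}(E_v-1)v^\lambda .
\end{equation}
Since $D_\omega$ is open, $m_\omega$ is a diffeomorphism of $D_\omega$ onto $\{p_\omega>0\}$ \cite[Theorem 9.2]{BN}. Tilted sums of exponential variables are used in a similar way in \cite{BH}. The next lemma is the self-concordance of the logarithmic barrier \cite{NN}.

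\begin{lem}\label{sc}
Let $\lambda\in D_\omega$ and $\theta=|z-m_\omega(\lambda)|_{H_\omega(\lambda)}\le2/5$. Then $z=m_\omega(\lambda')$ for some $\lambda'\in D_\omega$. With $r=\theta/(1-\theta)$ we have
\[
(1+r)^{-2}H_\omega(\lambda)\le H_\omega(\lambda')\le(1-r)^{-2}H_\omega(\lambda),
\]
and $\kappa_\omega(\lambda)-\lambda\cdot z\le\kappa_\omega(\lambda')-\lambda'\cdot z+1$.
\end{lem}

\begin{proof}
Let $h\cdot H_\omega(\lambda)h=s^2$ with $0\le s<1$. Then $|h\cdot v^\lambda|\le s$ for all $v\in\omega$. So $\lambda+h\in D_\omega$, and $v^{\lambda+h}=v^\lambda/(1-h\cdot v^\lambda)$ gives
\[
(1+s)^{-2}H_\omega(\lambda)\le H_\omega(\lambda+h)\le(1-s)^{-2}H_\omega(\lambda).
\]
Integrating along the segment, we get $h\cdot(m_\omega(\lambda+h)-z)\ge s^2/(1+s)-\theta s$, which is positive for $s>r$. Hence the strictly convex function $\zeta\mapsto\kappa_\omega(\zeta)-\zeta\cdot z$ attains its minimum at a point $\lambda'=\lambda+h$ with $s\le r$. By convexity its value at $\lambda$ exceeds the minimum by at most $\theta r\le1$.
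\end{proof}

We now describe the truncation. Fix $\eps\in(0,1)$ and put
\[
\delta=\eps^{2d+13}.
\]
For $\lambda\in\R^d$ and positive definite $S$, define the sets of small and large points
\[
\mathcal A=\{v:\lambda\cdot v<1,\ |v^\lambda|_S\le\delta\},\qquad
\mathcal B=\{v:\lambda\cdot v<1,\ |v^\lambda|_S>\delta\}.
\]
On their union put $\Pi_\lambda(dv)=\Pi(dv)/(1-\lambda\cdot v)$. The small points will be summarised by
\begin{align*}
\kappa&=\gamma\cdot\lambda+\tfrac12\lambda\cdot G\lambda+\int\Bigl(\frac{\1_{\mathcal A}(v)}{1-\lambda\cdot v}-1-\lambda\cdot v\,\1_{\{|v|\le1\}}\Bigr)\Pi(dv),\\
m&=\gamma+G\lambda+\int\Bigl(\frac{\1_{\mathcal A}(v)}{(1-\lambda\cdot v)^2}-\1_{\{|v|\le1\}}\Bigr)v\,\Pi(dv),\\
M&=\int_{\mathcal A}v^\lambda\otimes v^\lambda\,\Pi_\lambda(dv).
\end{align*}
These are functions of $(\lambda,S)$. They are finite, because $\mathcal A$ is a neighbourhood of $0$ on which $v^\lambda$ and $(1-\lambda\cdot v)^{-1}=1+\lambda\cdot v^\lambda$ are bounded. Given also $x\in\R^d$ and $v_1,\dots,v_k\in\mathcal B$, put
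\begin{equation}\label{aH}
u_i=v_i^\lambda,\qquad a=x-m-\sum_{i=1}^ku_i,\qquad \bar H=G+M+\sum_{i=1}^ku_i\otimes u_i .
\end{equation}

\begin{lem}\label{split}
Let $\tilde\omega$ be a Poisson process on $\mathcal A$ with intensity $\Pi_\lambda$. For every measurable $\Phi\ge0$,
\[
\E\bigl[e^{\kappa_\omega(\lambda)}\Phi(\omega);\,\lambda\in D_\omega\bigr]
=e^{\kappa}\sum_{k\ge0}\frac1{k!}\int_{\mathcal B^k}\E\,\Phi(\tilde\omega\cup\{v_1,\dots,v_k\})\,\Pi_\lambda^{\otimes k}(dv).
\]
Let $Y=\int_{\mathcal A}v^\lambda\,d(\tilde\omega-\Pi_\lambda)$ and $V=\sum_{v\in\tilde\omega}v^\lambda\otimes v^\lambda$. Then for $\omega=\tilde\omega\cup\{v_1,\dots,v_k\}$,
\[
x-m_\omega(\lambda)=a-Y,\qquad H_\omega(\lambda)=\bar H+V-M .
\]
\end{lem}

\begin{proof}
On $\{\lambda\in D_\omega\}$ the variable $e^{\kappa_\omega(\lambda)}$ is the limit, as $r\to0$, of
\[
\exp\Bigl(\gamma\cdot\lambda+\tfrac12\lambda\cdot G\lambda-\int_{r<|v|\le1}\lambda\cdot v\,d\Pi\Bigr)\prod_{v\in\omega,\,|v|>r}\frac1{1-\lambda\cdot v}.
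\]
The product over the points in $\mathcal A$, divided by its mean, is the likelihood ratio that changes the intensity on $\mathcal A\cap\{|v|>r\}$ from $\Pi$ to $\Pi_\lambda$. It is a martingale converging in $L^2$, since $\int_{\mathcal A}(\lambda\cdot v^\lambda)^2d\Pi<\infty$. The points outside $\mathcal A$ form an independent Poisson process of finite intensity, and $\lambda\in D_\omega$ means that they all lie in $\mathcal B$. Summing over their number gives the first formula. The other two follow from the definitions and from $m_\omega(\lambda)=b_\omega+G\lambda+\sum_{v\in\omega}(v^\lambda-v)$.
\end{proof}

\section{Results for general distributions}

Let $\mu(dS)=(\det S)^{-(d+1)/2}dS$. This measure on positive definite matrices is invariant under $S\mapsto TST^{\mathsf T}$ for invertible $T$. Put
\[
\chi_S(H)=c_d\bigl(1-\|2S^{-1/2}HS^{-1/2}-3I\|_{\mathrm{op}}\bigr)_+ .
\]
This cutoff vanishes unless $S\le H\le2S$. By invariance we can choose $c_d$ so that $\int\chi_S(H)\mu(dS)=1$ for every positive definite $H$. With the notation \eqref{aH}, let
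\[
N=M+\eps^4S,\qquad \psi=\text{the density at $0$ of }\ \Gamma_{G+M}+\sum_{i=1}^k(E_i-1)u_i,
\]
where the $E_i$ are independent standard exponential variables. Set
\[
\bar f=\chi_S(\bar H)\,\det\bar H\;\psi\;\varphi_N(a)\,\1_{\{|a|_N\le1/\eps\}}
\]
and define
\begin{equation}\label{F}
F_\eps(x)=\int_{\R^d}\int e^{\kappa-\lambda\cdot x}\sum_{0\le k\le2d/\delta^2}\frac1{k!}\int_{\mathcal B^k}\bar f\;\Pi_\lambda^{\otimes k}(dv)\,\mu(dS)\,d\lambda .
\end{equation}
The bound on $k$ is automatic, since $\bar H\le2S$ implies $k\delta^2\le\sum|u_i|_S^2\le2d$. The two cutoffs in $\bar f$ express consistency: $\lambda$ is nearly a saddlepoint for $x$, and $S$ is of the order of the tilted covariance.

\begin{theorem}\label{main}
There are $\eps_0,C>0$, depending only on $d$, with the following property. Let $X$ be an infinitely divisible vector in $\R^d$ satisfying \textup{(H)}, for instance any nondegenerate $\alpha$-stable vector with $\alpha\in(0,2)$. Then for $0<\eps\le\eps_0$ and every $x$ at which $p(x)=\E p_\omega(x)$ is finite,
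\[
(1-C\eps)\,p(x)\le F_\eps(x)\le(1+C\eps)\,p(x).
\]
In particular, $\int_BF_\eps(x)\,dx=(1+O(\eps))\,\P(X\in B)$ for every Borel set $B$.
\end{theorem}

From now on $\eps$ is small in terms of $d$. The proof has three steps. We first distribute each configuration $\omega$ over the pairs $(\lambda,S)$ near its own saddlepoint. We then show that configurations whose small points are atypical carry a negligible \emph{fraction} of $p(x)$. Finally we apply a Gaussian approximation to the typical ones.

Fix $x$. For $\lambda\in D_\omega$ write $y=x-m_\omega(\lambda)$ and $H=H_\omega(\lambda)$, and put
\begin{align*}
w&=\chi_S(H)\,\det H\;\varphi_{\eps^4S}(y)\,\1_{\{|y|_S\le2\eps\}},\\
w^+&=\bigl(1+\sqrt{\det S}\;\varphi_{\eps^4S}(y)\bigr)\,\1_{\{S/2\le H\le3S,\ |y|_S\le1/4\}} .
\end{align*}

\begin{lem}\label{unity}
For almost every $\omega$,
\begin{align}
p_\omega(x)\int_{D_\omega}\int w\,\mu(dS)\,d\lambda&=(1+O(\eps))\,p_\omega(x),\label{u1}\\
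\int_{D_\omega}\int e^{\kappa_\omega(\lambda)-\lambda\cdot x}\,w^+\,\mu(dS)\,d\lambda&\le Cp_\omega(x).\label{u2}
\end{align}
\end{lem}

\begin{proof}
If $w^+>0$, then Lemma \ref{sc} applies with $z=x$ and $\theta\le\sqrt2/4$, so $p_\omega(x)>0$. Thus both claims are trivial when $p_\omega(x)=0$. Otherwise let $m_\omega(\lambda_*)=x$ and $H_*=H_\omega(\lambda_*)$. We integrate in $\lambda$ first and substitute $z=m_\omega(\lambda)$, $dz=\det H\,d\lambda$.

Where $w^+>0$, Lemma \ref{sc} shows that $H$ and $S$ lie between $cH_*$ and $CH_*$, and that
\[
e^{\kappa_\omega(\lambda)-\lambda\cdot x}\le e\cdot e^{\kappa_\omega(\lambda_*)-\lambda_*\cdot x}\le C\sqrt{\det H_*}\;p_\omega(x).
\]
The last step is Lemma \ref{lc} for the density tilted by $\lambda_*$, whose mean is $x$. For fixed $S$ the substitution gives $\int w^+d\lambda\le C(\det H_*)^{-1/2}$. The relevant matrices $S$ form a set of $\mu$-measure at most $C$. This proves \eqref{u2}.

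If $w>0$ for some $\lambda$, then Lemma \ref{sc} with $\theta\le2\eps$ gives $S/2\le H_*\le3S$. Fix such an $S$ and apply Lemma \ref{sc} at $\lambda_*$. It shows that every $z$ with $|z-x|_S\le2\eps$ is a value $m_\omega(\lambda)$, with $(1-C\eps)H_*\le H\le(1+C\eps)H_*$. Hence $\int w\,d\lambda=\chi_S(H_*)+O(\eps)$. Integration in $S$ gives \eqref{u1}.
\end{proof}

In the next two lemmas $S=I$. We consider a Poisson process $\eta$ with an arbitrary intensity $\pi$ on $\{|u|\le\delta\}$ such that $M=\int u\otimes u\,d\pi$ is finite. We put
\[
Y=\int u\,d(\eta-\pi),\qquad V=\sum_{u\in\eta}u\otimes u,\qquad N=M+\eps^4I.
\]
The following estimate is the core of the argument. The events in it may have arbitrarily small probability, and $M$ may be arbitrarily large. The proof uses an exchangeable pair, in the spirit of Stein's method for concentration \cite{Ch}.

\begin{lem}\label{atyp}
For $a\in\R^d$ and a matrix $B\ge0$ let
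\begin{align*}
A&=\{I\le B+V\le2I,\ |a-Y|\le\tfrac18\},\\
A^+&=\{\tfrac12I\le B+V\le3I,\ |a-Y|\le\tfrac14\}.
\end{align*}
Then
\[
\P\Bigl(A\cap\bigl\{\|V-M\|\ge\eps^4\ \text{ or }\ |Y|_N\ge\tfrac1{2\eps}\bigr\}\Bigr)\le Ce^{-c/\eps}\,\P(A^+).
\]
\end{lem}

\begin{proof}
Let $N'=\min(M,I)+\eps^4I$, the minimum being taken on eigenvalues. Then $N'\le N$ and $\eps^4I\le N'\le2I$. In the Euclidean space $\R^d\times\R^{d\times d}$ put
\[
z(u)=\bigl(2\eps N'^{-1/2}u,\ \eps^{-4}u\otimes u\bigr),\qquad
Z=\int z\,d(\eta-\pi)=\bigl(2\eps N'^{-1/2}Y,\ \eps^{-4}(V-M)\bigr).
\]
It suffices to bound $\P(A,\,|Z|\ge1)$.

We have $|z(u)|\le\eps^3$. On $A^+$ we have $\tr V\le3d$, and hence $\tr M\le C(1+|Z|)$. Moreover $\tr(N'^{-1}M)\le d+\tr M$ and $\tr(N'^{-1}(V-M))\le\sqrt d\,|Z|$. Therefore, on $A^+$,
\begin{align}
\sum_{u\in\eta}|z(u)|^2+\int|z|^2d\pi
&\le4\eps^2\tr\bigl(N'^{-1}(V+M)\bigr)+\eps^{-8}\delta^2\tr(V+M)\notag\\
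&\le C\eps^2(1+|Z|).\label{var}
\end{align}

Fix an integer $j\ge0$ and put $t=2^{-j}\eps/50$. Delete each point of $\eta$ independently with probability $t$, and add an independent Poisson process $\eta'$ with intensity $t\pi$. Call the result $\eta_t$, and the corresponding vector $Z_t$. The pair $(\eta,\eta_t)$ is exchangeable, and
\[
Z_t=(1-t)Z+U,\qquad U=\sum_{u\in\eta}\bigl(t-\1_{\{u\text{ deleted}\}}\bigr)z(u)+\int z\,d(\eta'-t\pi).
\]
Condition on an $\eta\in A^+$ with $|Z|<2^{j+1}$. Then $U$ is a centred sum of independent jumps of size at most $\eps^3$. By \eqref{var} its total variance is at most $C\eps^3$. Bernstein's inequality, applied to each coordinate, yields
\begin{equation}\label{bern}
\P(|U|>\eps/200\mid\eta)\le Ce^{-c/\eps}\le\tfrac12 .
\end{equation}

Suppose that $\eta\in A$, $2^j\le|Z|<2^{j+1}$ and $|U|\le\eps/200$. Then $\eps/50\le t|Z|\le\eps/25$, so $2^{j-1}\le|Z_t|<|Z|$ and $|Z_t-Z|\le\eps/20$. Thus $Y$ and $V$ each change by at most $1/20$, and $\eta_t\in A^+$. By \eqref{bern} and exchangeability,
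\begin{align*}
\tfrac12\P(A,\,2^j\le|Z|<2^{j+1})
&\le\P(\eta_t\in A^+,\ 2^{j-1}\le|Z_t|<2^{j+1},\ |Z_t|<|Z|)\\
&=\P(\eta\in A^+,\ 2^{j-1}\le|Z|<2^{j+1},\ |Z|<|Z_t|).
\end{align*}
On the last event $|U|>t|Z|\ge\eps/100$. So by \eqref{bern} its probability is at most $Ce^{-c/\eps}\P(A^+,\,2^{j-1}\le|Z|<2^{j+1})$. Summation over $j$ ends the proof.
\end{proof}

\begin{lem}\label{typ}
Assume that $\tr M\le3d$ and $|a|_N\le1/\eps$. Let
\[
\Omega=\{\|V-M\|\le\eps^{d+4},\ |a-Y|\le2\eps\}.
\]
Then
\[
\E[\varphi_{\eps^4I}(a-Y);\Omega]=(1+O(\eps))\varphi_N(a),\qquad
\E[\varphi_{\eps^4I}(a-Y);\Omega^c]\le C\eps\,\varphi_N(a).
\]
\end{lem}

\begin{proof}
Put $\xi=N^{-1}a$. Then $|\xi|\le\eps^{-3}$ and $a-M\xi=\eps^4\xi$. Under $\P^\xi$ let $\eta$ have intensity $e^{\xi\cdot u}\pi(du)$. Then $d\P^\xi/d\P=e^{\xi\cdot Y-\ell}$, where
\[
\ell=\int(e^{\xi\cdot u}-1-\xi\cdot u)\,d\pi=\tfrac12\xi\cdot M\xi+O(\delta\eps^{-9}).
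\]
Completing the square, we obtain for every event $\Omega'$
\begin{equation}\label{sq}
\E[\varphi_{\eps^4I}(a-Y);\Omega']=(1+O(\eps))\,e^{-|a|_N^2/2}\,\E^\xi[\varphi_{\eps^4I}(Y-M\xi);\Omega'].
\end{equation}
Under $\P^\xi$ the vector $Y-M\xi$ has mean $O(\delta\eps^{-6})$ and covariance $M+O(\delta\eps^{-3})$. Also $\int|u|^3e^{\xi\cdot u}d\pi\le C\delta$. The derivatives of $\varphi_{\eps^4I}$ up to order three are $O(\eps^{-2d-6})$. By Lemma \ref{lind},
\[
\E^\xi\varphi_{\eps^4I}(Y-M\xi)=\varphi_N(0)+O(\delta\eps^{-2d-12})=\varphi_N(0)+O(\eps).
\]
If $|a-Y|>2\eps$, then $|Y-M\xi|>\eps$ and $\varphi_{\eps^4I}(Y-M\xi)\le\eps^{-2d}e^{-1/(2\eps^2)}$. Further, $\E^\xi\|V-M\|^2\le C\delta^2\eps^{-6}$. By Chebyshev's inequality,
\[
\E^\xi[\varphi_{\eps^4I}(Y-M\xi);\Omega^c]\le\eps^{-2d}e^{-1/(2\eps^2)}+C\delta^2\eps^{-4d-14}\le C\eps .
\]
Since $\varphi_N(0)\ge c$ and $\varphi_N(a)=e^{-|a|_N^2/2}\varphi_N(0)$, both claims follow from \eqref{sq}.
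\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For a nonnegative function $h$ of $(\lambda,S,v_1,\dots,v_k)$ write
\[
\mathcal I(h)=\int\int e^{\kappa-\lambda\cdot x}\sum_{k\ge0}\frac1{k!}\int_{\mathcal B^k}h\;\Pi_\lambda^{\otimes k}(dv)\,\mu(dS)\,d\lambda,
\]
so that $F_\eps(x)=\mathcal I(\bar f)$. Let $q=e^{\lambda\cdot x-\kappa_\omega(\lambda)}p_\omega(x)$. Put $f=\E[qw]$ and $f^+=\E w^+$, where $\omega=\tilde\omega\cup\{v_1,\dots,v_k\}$ and the expectation is over $\tilde\omega$. Lemmas \ref{split} and \ref{unity} give
\[
\mathcal I(f)=(1+O(\eps))\,p(x),\qquad \mathcal I(f^+)\le Cp(x).
\]
It remains to prove the pointwise inequality
\begin{equation}\label{local}
|f-\bar f|\le C\eps f^+ .
\end{equation}

The quantities $qw$, $w^+$ and $\bar f$ do not change when we apply $S^{-1/2}$ to all vectors. So we may assume $S=I$. The points $v^\lambda$, $v\in\tilde\omega$, then form a process $\eta$ as above. We have $H=B+V$ with $B=G+\sum u_i\otimes u_i$, and
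\[
f^+=\P(A^+)+\E[\varphi_{\eps^4I}(a-Y);A^+].
\]
By \eqref{tilted}, $q$ is the density at $a-Y$ of the centred log-concave vector
\begin{equation}\label{vec}
\Gamma_G+\sum_{i\le k}(E_i-1)u_i+\sum_{u\in\eta}(E_u-1)u ,
\end{equation}
whose covariance given $\eta$ is $H$. By Lemma \ref{lc},
\begin{equation}\label{qw}
qw\le C\varphi_{\eps^4I}(a-Y)\,\1_A .
\end{equation}

\emph{Case 1: $0.9I\le\bar H\le2.1I$ and $|a|_N\le1/\eps$.} Lemma \ref{typ} applies, and $\Omega\subset A^+$. We claim that $q=\psi+O(\eps)$ on $\Omega$. Take a smooth probability density $g$ supported in $\{|y|\le\eps\}$, with derivatives up to order three bounded by $C\eps^{-d-3}$. By Lemma \ref{lc}, $q$ is within $C\eps$ of the expectation of $g$ at the vector \eqref{vec}. Likewise $\psi$ is within $C\eps$ of the same expectation with the last sum replaced by $\Gamma_M$. By Lemma \ref{lind} the two expectations differ by at most
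\[
C\eps^{-d-3}\bigl(\|V-M\|+\delta\tr V\bigr)\le C\eps .
\]
This proves the claim. Consequently, on $\Omega$,
\[
qw=\bigl(\chi_I(\bar H)\det\bar H\;\psi+O(\eps)\bigr)\varphi_{\eps^4I}(a-Y).
\]
Using \eqref{qw} on $\Omega^c$ and Lemma \ref{typ}, we get $|f-\bar f|\le C\eps\varphi_N(a)$. The same lemma gives $\varphi_N(a)\le2f^+$.

\emph{Case 2: one of the two conditions fails.} Now $\bar f=0$. Consider the event $A\cap\{|a-Y|\le\eps/2\}$. If the condition on $\bar H$ fails, then on this event $\|V-M\|=\|H-\bar H\|\ge0.1$. If $|a|_N>1/\eps$, then on this event $|Y|_N\ge|a|_N-\eps^{-2}|a-Y|\ge1/(2\eps)$. In both cases Lemma \ref{atyp} bounds its probability. By \eqref{qw},
\[
f\le C\eps^{-2d}\bigl(e^{-c/\eps}+e^{-1/(8\eps^2)}\bigr)\P(A^+)\le C\eps f^+ .
\]
This proves \eqref{local} and the theorem.
\end{proof}

\begin{rem}
Fix $\eps\le\eps_0$, depending only on $d$, with $C\eps\le1/2$. Then $\det\bar H\,\psi\,\varphi_N(a)\asymp1$ wherever $\bar f\ne0$. So up to constants depending only on $d$, the density is given by \eqref{F} with $\bar f$ replaced by the cutoff $\chi_S(\bar H)\1_{\{|a|_N\le1/\eps\}}$. Assumption \textup{(H)} is preserved when $\nu$ is multiplied by $t>0$. Hence for a L\'evy process the estimates hold at all times with the same constants.
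\end{rem}

\begin{rem}
The proof also shows how the value $x$ is reached. Let $0<p(x)<\infty$. Given $X=x$, the configuration has law $p_\omega(x)\P(d\omega)/p(x)$. Draw $(\lambda,S)$ with density proportional to $w$. By \eqref{u1} and \eqref{local}, the law of $(\lambda,S,\omega\cap\mathcal B)$ is within $C\eps$, in total variation, of the normalised integrand of \eqref{F}.
\end{rem}

\section{Results for symmetric stable distributions}

In this section $X$ is symmetric, nondegenerate and $\alpha$-stable, and $p$ is its continuous density. Symmetry excludes directions of fast decay, and direct arguments give simpler formulas.

\subsection{The case $\alpha\in(0,1]$}

On the line one conditions on the largest term of the series \cite{BLM}. In $\R^d$ we use $d$ terms spanning the largest volume. For a basis $y=(y_1,\dots,y_d)$ of $\R^d$ put
\[
\Bigl\|\sum t_iy_i\Bigr\|_y=\max_i|t_i|,\qquad
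\Lambda(y)=\nu\{v:\|v\|_y>1\}=\frac1\alpha\int\|\xi\|_y^\alpha\,\sigma(d\xi).
\]

\begin{theorem}\label{small}
Let $X$ be a nondegenerate symmetric $\alpha$-stable vector in $\R^d$ with $\alpha\in(0,1]$. Then for all $x$, with constants depending only on $d$,
\[
p(x)\asymp J(x):=\int_{\{y\text{ basis}:\ \|x\|_y\le1\}}\frac{e^{-\Lambda(y)}}{|\det y|}\,\nu^{\otimes d}(dy).
\]
\end{theorem}

\begin{proof}
Write $y=\Lambda^{-1/\alpha}y^\circ$ with $\Lambda(y^\circ)=1$. By homogeneity of $\nu$ there is a measure $\vartheta$ such that
\[
J(x)=\int\int_0^{\|x\|_{y^\circ}^{-\alpha}}\Lambda^{n-1}e^{-\Lambda}\,d\Lambda\;\vartheta(dy^\circ),\qquad n=d+\frac d\alpha .
\]
Note that $\alpha n\le2d$. Rescaling $\Lambda$ gives
\begin{equation}\label{doub}
J(x/s)\le s^{2d}J(x),\qquad s\ge1 .
\end{equation}
Conditioning a gamma variable to lie below a level does not increase its positive moments. So inserting the factor $(1+\alpha\Lambda)^{2d}$ increases $J$ by at most a constant factor. By Markov's inequality, restricting to $\alpha\Lambda\le4d$ keeps at least half of $J$.

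Now let $\omega$ be a Poisson process with intensity $\nu$, and let $g_v$ be independent standard normal variables. Then $X$ has the law of $c_\alpha\sum_{v\in\omega}g_vv$, where $c_\alpha=(\E|g_v|^\alpha)^{-1/\alpha}\in[1,2]$. Thus $p(x)=\E\varphi_{c_\alpha^2H}(x)$ with $H=\sum_{v\in\omega}v\otimes v$.

Let $K(\omega)$ be the number of ordered bases $y$ made of points of $\omega$ such that $\|v\|_y\le1$ for all $v\in\omega$. By Cramer's rule a basis maximising $|\det y|$ has this property, so $K\ge1$. If $y$ and $y'$ both have it, then
\[
|\det y|\le d!\,|\det y'|\le d!^2\,|\det y|\min_i\|y_i'\|_y .
\]
So $\|y_i'\|_y\ge d!^{-2}$ for all $i$, and $K$ is finite. The Mecke formula gives
\[
p(x)=\int e^{-\Lambda(y)}\,\E_y\bigl[\varphi_{c_\alpha^2H}(x)/K\bigr]\,\nu^{\otimes d}(dy).
\]
Here under $\E_y$ the configuration consists of $y_1,\dots,y_d$ and a Poisson process $\omega'$ with intensity $\nu$ on $\{\|v\|_y\le1\}$. In the coordinates of the basis $y$ we have $I\le H\le(1+W)I$, where $W=d\sum_{v\in\omega'}\|v\|_y^2$. The terms of $W$ are at most $d$, and $\E_yW=d\alpha\Lambda/(2-\alpha)$. Hence $\E_y(1+W)^{2d}\le C(1+\alpha\Lambda)^{2d}$.

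For the upper bound we use $K\ge1$ and
\begin{align*}
|\det y|\,\E_y\varphi_{c_\alpha^2H}(x)&\le\E_y\exp\Bigl(-\frac{\|x\|_y^2}{8(1+W)}\Bigr)\\
&\le C(1+\alpha\Lambda)^{2d}\min\bigl(1,\|x\|_y^{-4d}\bigr).
\end{align*}
This gives $p(x)\le C\sum_{j\ge0}2^{-4dj}J(2^{-j}x)$, which is at most $CJ(x)$ by \eqref{doub}.

For the lower bound let $\|x\|_y\le1$ and $\alpha\Lambda\le4d$. The set $\{\tfrac12d!^{-2}<\|v\|_y\le1\}$ has $\nu$-measure $\Lambda((2d!^2)^\alpha-1)\le C$. So with probability at least $c$ it contains no point of $\omega'$, and in addition $W\le8d^2$. On this event $K=d!$ and $\varphi_{c_\alpha^2H}(x)\ge c/|\det y|$. Therefore $p(x)\ge cJ(x)$.
\end{proof}

\subsection{The case $\alpha\in[1,2)$}

Put $\rho=2-\alpha$. After a linear change of variables we may assume that
\begin{equation}\label{pos}
\int_{|y|\le1}y\otimes y\,\nu(dy)=I,\qquad\text{that is,}\qquad\int\xi\otimes\xi\,\sigma(d\xi)=\rho I .
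\end{equation}
This is the position of Lewis \cite{Le}. To reach it, minimise $\int|T\xi|^\alpha\sigma(d\xi)$ over matrices with $\det T=1$. The minimum exists by nondegeneracy. At the minimum $\int|T\xi|^{\alpha-2}\,T\xi\otimes T\xi\,\sigma(d\xi)$ is a multiple of $I$, so a multiple of $TX$ satisfies \eqref{pos}.

We split $X=X_1+X^1$ as in \cite{BLM}, where $X_1$ collects the jumps in the unit ball. Let $q$ be the density of $X_1$, let $\nu_1$ be the restriction of $\nu$ to $\{|y|>1\}$, and let $\varphi=\varphi_I$. The total masses of $\sigma$ and $\nu_1$ are $d\rho$ and $d\rho/\alpha\le d$, and
\begin{equation}\label{cp}
p=e^{-d\rho/\alpha}\sum_{k\ge0}\frac1{k!}\,q*\nu_1^{*k}.
\end{equation}

\begin{lem}\label{q}
Let $R=2d+\frac12\log(1/\rho)$. Then $q(x)\asymp\varphi(x)$ for $|x|\le R$, and $q(x)\le Ce^{-R|x|/2}$ for $|x|>R$.
\end{lem}

\begin{proof}
Let $\ell(\zeta)=\int_{|y|\le1}(\cosh(\zeta\cdot y)-1)\,\nu(dy)$ for $\zeta\in\mathbb C^d$. Expanding $\cosh$ gives $|\ell(\zeta)-\zeta\cdot\zeta/2|\le d\rho e^{|\zeta|}$. For real $\lambda,\xi$, integration over $|y|\le\min(1,1/|\xi|)$ shows that
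\begin{align}
\ell(\lambda)-\operatorname{Re}\ell(\lambda+i\xi)&=\int_{|y|\le1}\cosh(\lambda\cdot y)\bigl(1-\cos(\xi\cdot y)\bigr)\nu(dy)\notag\\
&\ge\tfrac13\min(|\xi|^2,|\xi|).\label{four}
\end{align}
Hence
\[
q(x)=(2\pi)^{-d}\int e^{\ell(\lambda+i\xi)-(\lambda+i\xi)\cdot x}\,d\xi\le Ce^{\ell(\lambda)-\lambda\cdot x}.
\]
Since $\rho e^R\le C\sqrt\rho$, the choices $\lambda=x$ and $\lambda=Rx/|x|$ give the two upper bounds. With $\lambda=x$, the same integral and dominated convergence show that $q/\varphi\to1$ as $\rho\to0$, uniformly in $|x|\le R$ and in $\sigma$.

It remains to see that on each fixed ball $q$ is bounded below, uniformly in $\alpha$ and $\sigma$. Suppose that $q_n(x_n)\to0$ and $x_n\to x$. By infinite divisibility $q_n=g_n*g_n$, where $g_n$ has covariance $I/2$. By \eqref{four}, $|\hat g_n(\xi)|\le e^{-\min(|\xi|^2,|\xi|)/6}$. A subsequence of $g_n$ converges weakly to a probability density $g$ obeying the same Fourier bound, and along it $q_n\to g*g$ uniformly. The function $g$ is real analytic, hence positive almost everywhere. So $g*g(x)>0$, a contradiction.
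\end{proof}

\begin{lem}\label{reach}
For all $x$, with $\Theta(x)=\rho^d(1+|x|)^{-3d}$,
\[
\sum_{k=0}^d\nu_1^{*k}\{y:|y-x|\le d\}\ge c\,\Theta(x).
\]
\end{lem}

\begin{proof}
Let $\xi_1,\dots,\xi_d$ be independent with law $\sigma/(d\rho)$. By \eqref{pos}, $\E\det(\xi_1,\dots,\xi_d)^2=d!/d^d$, while $|\det|\le1$. So with probability at least $c$ we can write $x=\sum r_i\xi_i$ with $|r_i|\le C|x|$. On a part of this event of probability at least $c2^{-d}$, the set $L=\{i:|r_i|>1\}$ is fixed. For $i\in L$ choose a jump $t_i\operatorname{sgn}(r_i)\xi_i$ with $|r_i|\le t_i\le|r_i|+1$. The sum of these jumps is within distance $d$ of $x$. By \eqref{polar} and the symmetry of $\sigma$, such tuples have $\nu_1^{\otimes|L|}$-measure at least $c\rho^{|L|}(1+|x|)^{-3|L|}$.
\end{proof}

The next lemma is a form of Carath\'eodory's theorem for measures.

\begin{lem}\label{cara}
We have $\nu_1^{*(d+1)}\le C\,\nu_1^{*d}*\sigma$.
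\end{lem}

\begin{proof}
Fix directions $\xi_0,\dots,\xi_d$ and a unit vector $b\in\R^{d+1}$ with $\sum b_i\xi_i=0$. On $Q=[1,\infty)^{d+1}$ put $h(r)=\prod r_i^{-1-\alpha}$ and $\Phi(r)=\1_B(\sum r_i\xi_i)$, where $B$ is a Borel set. The function $\Phi$ is constant on lines parallel to $b$. Such a line, if it meets the interior of $Q$, meets $Q$ in a segment or a half-line. Cut each segment at its midpoint.

Every resulting piece starts at a point $r^\circ$ of a face $\{r_j=1\}$ with $b_j\ne0$. At distance $s$ along the piece we have $r_j=1+|b_j|s$, and $r_i\ge r_i^\circ/2$ for all $i$. So the integral of $h$ over the piece is at most $8^dh(r^\circ)/(\alpha|b_j|)$. Orthogonal projection of this face onto $b^\perp$ multiplies Lebesgue measure by $|b_j|$. By Fubini's theorem,
\[
\int_Q\Phi h\le\frac{8^d}\alpha\sum_{j=0}^d\int_{Q\cap\{r_j=1\}}\Phi h .
\]
Now integrate over the directions with respect to $\sigma^{\otimes(d+1)}$.
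\end{proof}

\begin{theorem}\label{large}
Let $X$ be a symmetric $\alpha$-stable vector in $\R^d$ with $\alpha\in[1,2)$, normalised by \eqref{pos}. Then for all $x$, with constants depending only on $d$,
\[
p(x)\asymp\sum_{k=0}^d\varphi*\nu_1^{*k}(x).
\]
\end{theorem}

\begin{proof}
Put $f_k=\varphi*\nu_1^{*k}$ and $F=\sum_{k\le d}f_k$. Both $\varphi$ and $q$ are at least $c$ on $\{|x|\le d\}$. By Lemma \ref{reach}, $F\ge c\Theta$ and $\sum_{k\le d}q*\nu_1^{*k}\ge c\Theta$. For $|x|>R$ we have $\varphi(x)\le e^{-R|x|/2}\le C\Theta(x)$. So Lemma \ref{q} gives, on all of $\R^d$,
\begin{equation}\label{both}
q\le CF,\qquad\varphi\le C\sum_{k\le d}q*\nu_1^{*k}.
\end{equation}
The second inequality and \eqref{cp} yield $F\le C\sum_{k\le2d}q*\nu_1^{*k}\le Cp$.

We turn to the upper bound. We have $\varphi*\sigma(x)\le d\rho e^{|x|}\varphi(x)$. For $s\ge1$, consider separately $|x|\le s+\log(1/\rho)$ and its complement, on which $\rho^{-1}\le e^{|x|}$. This gives
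\[
\varphi*\sigma\le de^s\varphi+Ce^{-s^2/4}\Theta\le de^s\varphi+Ce^{-s^2/4}F .
\]
By Lemma \ref{cara} there is $K=K(d)\ge d$ such that, for $k\ge d$,
\[
f_{k+1}\le Ke^sf_k+Ke^{-s^2/4}\sum_{j=0}^df_{k+j}.
\]
Put $t=e^{-s}/(4K)$ and $T=\sum_{k\ge d}t^kf_k$. This sum is finite because $f_k\le d^k$. Multiplying the last inequality by $t^{k+1}$ and summing, we get
\[
T-t^df_d\le\Bigl(\tfrac14+K(d+1)e^{-s^2/4}t^{-d}\Bigr)T .
\]
Fix $s=s(d)$ so large that the bracket is at most $1/2$. Then $T\le2f_d$. Finally, by \eqref{cp} and the first inequality in \eqref{both},
\[
p\le C\sum_{k\ge0}\frac1{k!}\sum_{j=0}^df_{k+j}\le C\sum_{k\ge0}t^kf_k\le CF .\qedhere
\]
\end{proof}

\begin{rem}
The number $d$ of jumps cannot be reduced. For independent coordinates and $x=(r,\dots,r)$, the terms with $k<d$ are $O(e^{-r^2/2})$, while $p(x)$ decays polynomially.
\end{rem}

\begin{rem}
For $d=1$, $\alpha\in[1,2)$ and $x\ge0$, integration of Theorem \ref{large} gives
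\[
\P(X\ge x)\asymp\frac{e^{-x^2/2}}{1+x}+\frac{2-\alpha}{(1+x)^\alpha}
\]
with absolute constants. As $\alpha\to2$, the two terms balance at $x^2=2\log\frac1\rho+\log\log\frac1\rho+O(1)$. This is the transition whose order was found in \cite{BLM}; compare also \cite{NS}. To pass to the normalisation of \cite{BLM}, multiply $X$ by $(2/\rho)^{1/\alpha}$.
\end{rem}

\end{document}
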